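# A Sharp Tension Criterion for Physics-Informed Approximation of Compressible Navier–Stokes Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehmood and Gonon showed that random neural networks (RaNNs) can make the physics-informed loss of the one-dimensional compressible Navier–Stokes equations small. We ask whether a network with small loss must be close to the solution. Consider viscosity $\rho^\alpha$ and pressure $\rho^\gamma$, where $0<\alpha\le\gamma$ and $\gamma>1$, and approximations with bounded values and positive density. We prove that the loss controls the error **if and only if the stress $\rho^\alpha\partial_xu-\rho^\gamma$ of the solution is nowhere positive**. If the stress is positive at even one point, there are almost surely RaNNs whose loss tends to zero and whose error does not. We determine the sharp order of the loss below which this failure is impossible. For pressureless flow with constant viscosity, we prove an error estimate that requires neither bounds on the network nor positivity of its density.

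## 1 Introduction

Physics-informed neural networks (PINNs) approximate the solution of a partial differential equation by minimising its mean-square residual [17]. A justification of the method has two parts. Some network must have small loss, and every network with small loss must be near the solution.

Mehmood and Gonon [15] establish the first part for networks with random hidden weights. For the periodic one-dimensional compressible Navier–Stokes system, they bound the loss of a RaNN of width $N$ by a multiple of $1/N$. They treat pressureless flow with constant viscosity, and note that their computations extend to viscosity $\rho^\alpha$ and pressure $\rho^\gamma$.

This paper addresses the second part for these systems. Their smooth solutions are unique and, in the range considered here, global, so one might expect a routine stability estimate. However, when the viscosity degenerates at vacuum, the answer depends on the solution. A thin notch can be cut into the density at almost no cost in the loss. Under compression the notch stays thin. Under tension the equations themselves pull it open, and the approximation follows a different flow. We show that this is the only way in which the loss can fail.

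### 1.1 Related Works

Bounds on the PINN error in terms of the residual were developed in [16]. See [4] for incompressible Navier–Stokes and [5] for a survey. Wang, Li, He and Wang [18] showed that the mean-square loss is unstable for certain high-dimensional Hamilton–Jacobi–Bellman equations. Their obstruction concerns the integrability exponent and disappears for large finite exponents. The one found here persists for every finite exponent.

For compressible flow with constant viscosity, the relative energy method gives weak–strong uniqueness [6] and error estimates for numerical schemes [7, 8]. In one dimension, solutions depend Lipschitz continuously on their data in weak norms [19]. These results concern non-negative densities and use a priori bounds.

For degenerate viscosity, the closest stability results are those of Haspot [10] and of Bresch, Noble and Vila [1]. Their relative entropies contain the gradient of the density. Applied to an approximate solution, they therefore involve a derivative of the continuity residual, which the PINN loss does not control. To our knowledge, it was not known when stability holds without this derivative.

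We use several earlier ideas. Constantin, Drivas, Nguyen and Pasqualotto [3] call the stress the *active potential*. They prove a maximum principle for it and use its sign as a sufficient condition for global existence. Burtea and Haspot [2] removed the sign condition from the existence theory, and we use their argument for bounding the density from below. Integrating the stress in time along particle paths goes back to Kazhikhov and Shelukhin [14].

Tension is a familiar cause of cavitation [13] and of necking [12] in mechanics. Giesselmann and Tzavaras [9] obtain fracture of an elastic bar as a limit of smooth approximate solutions, with residuals vanishing in distributions. Hoff and Serre [11] found a different failure of continuous dependence, for constant viscosity near vacuum data.

### 1.2 Contributions

1. **A necessary and sufficient condition.** The loss controls the error exactly when the solution is nowhere under tension (Theorem 3.2). This includes the borderline case in which the stress touches zero.
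2. **The critical size of the loss.** For every smooth solution, a linear error bound holds once the loss is small compared with the reciprocal of the Lipschitz constant of $\rho^\alpha$. Under tension this order is sharp (Theorem 3.5).
3. **An unconditional estimate for constant viscosity.** For the system in [15, Corollary 4.2], the loss controls the density and the particle paths of arbitrary smooth approximations (Theorem 3.6).
4. **Consequences for RaNNs.** We obtain error rates for loss minimisers, and the almost sure existence of spurious minimising sequences under tension (Corollary 4.1).

## 2 Preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$ and $Q=[0,T]\times\mathbb T$.

### 2.1 Random Neural Networks

Let $\varphi$ be $\tanh$, $\cos$ or the sigmoid. As in [15], draw $(\tau_i,a_i,b_i)_{i\ge1}$ independently with density proportional to
$$(1+\tau^2)^{-\lambda_\tau}(1+a^2)^{-\lambda_a}(1+b^2)^{-1},\qquad \lambda_\tau,\lambda_a>1/2 .$$
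We impose periodicity exactly. Fix $\kappa\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\kappa(x+k)=1$, and set $Pv(t,x)=\sum_k\kappa(x+k)v(t,x+k)$. Let $\mathcal V_N$ be the space of pairs $(\rho,u)$ whose components have the form
$$P\Big(\sum_{i=1}^NW_i\,\varphi(\tau_it+a_ix-b_i)\Big),\qquad W_i\in\mathbb R .$$

By [15, Theorem 3.4], every smooth function on $[0,T]\times[-1,1]$ has RaNN approximations of width $N$ with mean-square error $O(1/N)$ in $H^3_tH^3_x$. This space embeds in $C^2$, and $P$ is bounded on $C^2$ and fixes periodic functions. Hence every smooth pair $\mathbf v$ on $Q$ has approximations $\mathbf v_N\in\mathcal V_N$ with
$$\mathbb E\,\|\mathbf v-\mathbf v_N\|_{C^2(Q)}^2\le C_{\mathbf v}/N .\tag{1}$$

### 2.2 The physics-informed loss

Unless stated otherwise, $0<\alpha\le\gamma$ and $\gamma>1$. For a smooth pair $(\rho,u)$ on $Q$ with $\rho>0$, define the stress and the residuals by
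$$\sigma=\rho^\alpha u_x-\rho^\gamma,\qquad f=\rho_t+(\rho u)_x,\qquad g=(\rho u)_t+(\rho u^2)_x-\sigma_x .\tag{2}$$
The Navier–Stokes equations are $f=g=0$. We fix a smooth solution $(\bar\rho,\bar u)$ on $Q$ with $\bar\rho>0$, initial data $(\rho_0,u_0)$ and stress $\bar\sigma$. Put $\sigma^*=\max_Q\bar\sigma$. The solution is *under tension* where $\bar\sigma>0$.

The squared error at time $t$, the total squared error and the loss are
$$\mathcal N(t)=\int_{\mathbb T}\big(|\rho-\bar\rho|^2+|u-\bar u|^2\big)dx,\qquad \mathcal E=\int_0^T\mathcal N\,dt,\qquad \mathcal J=\mathcal N(0)+\int_Q(f^2+g^2)\,dx\,dt .$$

**Definition 2.1.** Let $\mathcal A_K$ be the set of smooth pairs with $0<\rho\le K$ and $|u|\le K$. The loss *certifies* $(\bar\rho,\bar u)$ if, for every $K$, every sequence in $\mathcal A_K$ with $\mathcal J\to0$ satisfies $\mathcal E\to0$.

### 2.3 Mass coordinates

Write $D_t=\partial_t+u\partial_x$. For every smooth $H$, (2) gives
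$$D_t\rho=f-\rho u_x,\qquad \rho D_tu=\sigma_x+g-fu,\qquad (\rho H)_t+(\rho uH)_x=\rho D_tH+fH .\tag{3}$$
An exact solution has a mass coordinate $y$, defined up to a constant by $y_x=\rho$ and $y_t=-\rho u$. Set $v=1/\rho$, $z=\rho^\alpha/\alpha$ and $p=\rho^\gamma$. In the variables $(t,y)$ the equations become
$$v_t=u_y,\qquad u_t=\sigma_y,\qquad \sigma=\rho^{1+\alpha}u_y-p,\qquad z_t=-\sigma-p .\tag{4}$$

### 2.4 Notation and structure of the paper

Constants $c,C>0$, and those implicit in $O(\cdot)$, may depend on $\alpha,\gamma,T,K$ and the fixed solution. They do not depend on the approximation. We write $h_-=\max(-h,0)$. Spatial integrals without limits are over one period. Section 3 states the error bounds and Section 4 applies them. All proofs are in Appendix A.

## 3 Error bounds from the physics-informed loss

### 3.1 Reducing the error to the near-vacuum set

For $0<\rho_*\le\frac12\min\bar\rho$, let $V(t)=|\{x:\rho(t,x)<\rho_*\}|$.

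**Lemma 3.1.** *There is a constant $C$, depending also on $\rho_*$, such that every pair in $\mathcal A_K$ satisfies*
$$\mathcal N(t)\le C\Big(\mathcal J+V(t)+\int_0^tV\,ds\Big),\qquad 0\le t\le T.\tag{5}$$
*If $\sigma^*<0$, the terms containing $V$ can be omitted.*

Thus a wrong approximation with small loss must have low density on a set of non-negligible measure.

### 3.2 The tension criterion

**Theorem 3.2.** *The loss certifies $(\bar\rho,\bar u)$ if and only if $\sigma^*\le0$. More precisely:*

*(i) If $\sigma^*<0$, then $\sup_t\mathcal N(t)\le C\mathcal J$ on $\mathcal A_K$.*

*(ii) If $\sigma^*=0$, then $\mathcal E\le C\mathcal J^{1/4}$ on $\mathcal A_K$.*

*(iii) If $\sigma^*>0$, there are $K,c,C>0$ and, for every small $\delta>0$, a pair $(\rho_\delta,u_\delta)\in\mathcal A_K$ with initial value exactly $(\rho_0,u_0)$ such that*
$$\mathcal J\le C\delta,\qquad \|\partial_x\rho_\delta^\alpha\|_{L^\infty(Q)}\le C/\delta,\qquad \mathcal E\ge c .$$

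**Remark 3.3 (Other exponents and exact solutions).** For any fixed $q<\infty$, the pairs in (iii) can be chosen with $\|f\|_{L^q}+\|g\|_{L^q}\le C\delta^{1/q}$.

The proof also produces exact smooth solutions on an interval $[t_0,T]$. Their data at $t_0$ converge to $(\bar\rho,\bar u)(t_0)$ in $L^q\times W^{1,q}$ for every $q<\infty$, and their initial densities lie in a fixed compact subset of $(0,\infty)$. These solutions do not converge to $(\bar\rho,\bar u)$ in $L^2$. The solution map is therefore discontinuous in these norms at a smooth state without vacuum.

**Remark 3.4 (Higher dimensions).** The system in [15] on $\mathbb T^d$ has the scalar stress $\rho^\alpha\operatorname{div}u-\rho^\gamma$. The proofs of Lemma 3.1 and part (i) apply to it after replacing derivatives by gradients and divergences. Part (iii) applies to planar solutions.

### 3.3 The critical size of the loss

Let $\Lambda=1+\|\partial_x\rho^\alpha\|_{L^\infty(Q)}$. This quantity depends on the approximation alone.

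**Theorem 3.5.** *Whatever the sign of $\sigma^*$, there are $c_0,C>0$ such that, on $\mathcal A_K$,*
$$\Lambda\mathcal J\le c_0\quad\Longrightarrow\quad\sup_t\mathcal N(t)\le C\mathcal J .$$
*In particular, $\mathcal E\le C\Lambda\mathcal J$ on all of $\mathcal A_K$. If $\sigma^*>0$ and $K$ is large, the factor $\Lambda$ cannot be replaced in either statement by a function that is $o(\Lambda)$ as $\Lambda\to\infty$.*

### 3.4 Constant viscosity

Now replace the stress in (2) by $\sigma=\mu u_x$ with a constant $\mu>0$, as in [15, Corollary 4.2]. Let $(\bar\rho,\bar u)$ be a smooth solution of this system with $\bar\rho>0$. The loss is now defined for densities of either sign, and the momentum equation is backward parabolic where $\rho<0$. Let $X(t,a)$ and $\bar X(t,a)$ be the flows of $u$ and $\bar u$ on $\mathbb R$, starting from $a$.

**Theorem 3.6.** *There are $c_0,C>0$, depending only on $\mu$, $T$ and the solution, such that every smooth pair on $Q$ with $\mathcal J\le c_0$ satisfies*
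$$\|\rho-\bar\rho\|_{L^2_tL^1_x}^2+\|X-\bar X\|^2_{L^2_tW^{1,1}_a}\le C\mathcal J .$$
*No bound on $(\rho,u)$ and no sign of $\rho$ is assumed.*

## 4 Applications

### 4.1 Random neural network solvers

A *near-minimiser* is a pair whose objective value is within $1/N$ of the infimum.

**Corollary 4.1.** *Fix $K>\max(\|\bar\rho\|_\infty,\|\bar u\|_\infty)$. There is a constant $C$, depending also on the choices in Section 2.1, such that for $\eta\in(0,1)$ and $N\ge C/\eta$, each of the following holds with probability at least $1-\eta$.*

1. *Every near-minimiser of $\Lambda\mathcal J$ over $\mathcal V_N\cap\mathcal A_K$ has $\mathcal E\le C/(N\eta)$. If $\sigma^*<0$, so does every near-minimiser of $\mathcal J$ over this set.*
2. *In the setting of Theorem 3.6, every near-minimiser of $\mathcal J$ over all of $\mathcal V_N$ has $\|\rho-\bar\rho\|^2_{L^2_tL^1_x}\le C/(N\eta)$.*

*If $\sigma^*>0$ and $K$ is large, then almost surely there are pairs in $\mathcal V_N\cap\mathcal A_K$, for all large $N$, along which $\mathcal J\to0$ and $\mathcal E\ge c>0$.*

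### 4.2 Viscous Shallow Water Equations

In a range of exponents containing the shallow water case $(\alpha,\gamma)=(1,2)$, the criterion can be read from the data.

**Corollary 4.2.** *Suppose also that $\gamma\le\alpha+1$. For any $T>0$, the loss certifies the solution if and only if*
$$u_0'\le\rho_0^{\gamma-\alpha}\quad\text{on }\mathbb T .\tag{6}$$
*If the inequality is strict everywhere, Theorem 3.2(i) applies.*

For example, for shallow water with $\rho_0=1$ and $u_0=A\sin(2\pi x)$, the loss certifies the solution exactly when $|A|\le1/(2\pi)$. The solution is smooth and global for every $A$ [3, Theorem 1.5]. Condition (6) is the hypothesis of [3, Theorem 1.6]. Global existence does not require it [2], but stability with respect to the loss does.

## 5 Conclusion

For one-dimensional flow with degenerate viscosity, the sign of the stress decides whether a small PINN loss implies a small error among bounded approximations. Weighting the loss by $\Lambda$ restores the implication for every smooth solution and preserves the RaNN rate $N^{-1/2}$.

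The results concern the integral loss and do not treat quadrature. They do not say whether a particular optimiser finds the spurious networks. We do not claim that the exponent $1/4$ is optimal, and we have not proved necessity for non-planar flows in higher dimensions.

## A Proofs

### A.1 Proof of Lemma 3.1 and Theorem 3.2(i)

Put $r=\rho-\bar\rho$, $w=u-\bar u$ and $\mathcal R(t)=\mathcal N(t)+\|f(t)\|_2^2+\|g(t)\|_2^2$. Both $r$ and $w$ are bounded. Since $|r|\ge\rho_*$ where $\rho<\rho_*$, we have $V\le C\mathcal N$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\rho_*/2]$ and to $0$ on $[\rho_*,\infty)$. Define
$$\mathcal F(t)=\int\Big(\tfrac12\rho w^2+\rho^{1+\alpha}r^2-\bar\sigma\,\chi(\rho)\Big)dx .$$
The last term represents the work needed to open a cavity against the stress. Note that $|\mathcal F|\le C\mathcal N$.

**Step 1: differentiating the three terms.** By (3),
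$$\rho D_tw=(\sigma-\bar\sigma)_x-r\bar\sigma_x/\bar\rho-\rho w\bar u_x+g-fu .$$
Write $\sigma-\bar\sigma=\rho^\alpha w_x+b$, where $b=\rho^\alpha\bar u_x-\rho^\gamma-\bar\sigma$. The last identity in (3) and integration by parts give
$$\frac d{dt}\int\tfrac12\rho w^2=-\int\rho^\alpha w_x^2-\int b\,w_x+O(\mathcal R).\tag{7}$$

Next, $D_tr=f-\rho w_x-r\bar u_x-w\bar\rho_x$. Taking $H=\rho^\alpha r^2$ in (3) gives
$$\frac d{dt}\int\rho^{1+\alpha}r^2=-\int\big(\alpha\rho^{1+\alpha}r^2+2\rho^{2+\alpha}r\big)w_x+O(\mathcal R).\tag{8}$$

Finally, since $V\le C\mathcal N$,
$$\begin{aligned}\frac d{dt}\int\bar\sigma\chi(\rho)&=\int\big(\chi D_t\bar\sigma+\bar\sigma\chi'f+\bar\sigma(\chi-\rho\chi')u_x\big)\\&=\int\bar\sigma(\chi-\rho\chi')w_x+O(\mathcal R).\end{aligned}\tag{9}$$

**Step 2: cancellation near vacuum.** We claim that
$$|b+\bar\sigma(\chi-\rho\chi')|\le C\rho^{\alpha/2}|r| .$$
If $\rho\le\rho_*/2$, the left side equals $|\rho^\alpha\bar u_x-\rho^\gamma|\le C\rho^\alpha$, while $|r|\ge\rho_*$. If $\rho\ge\rho_*/2$, the left side is a Lipschitz function of $\rho$ that vanishes at $\rho=\bar\rho$. This proves the claim.

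The coefficient of $w_x$ in (8) obeys the same bound. Adding (7) and (8), subtracting (9) and using Young's inequality gives $\mathcal F'\le C\mathcal R$. Hence
$$\mathcal F(t)\le C\mathcal J+C\int_0^t\mathcal N .\tag{10}$$

**Step 3: coercivity.** Splitting the integral at $\rho=\rho_*/2$ gives
$$\mathcal N\le C\int\big(\tfrac12\rho w^2+\rho^{1+\alpha}r^2+\chi(\rho)\big).$$
The right side is at most $C\mathcal F+C'V$ in general, and at most $C\mathcal F$ if $\sigma^*<0$. Together with (10) and Grönwall's inequality, this proves the lemma and Theorem 3.2(i). ∎

### A.2 Proof of Theorem 3.2(ii)

When $\bar\sigma$ touches zero, $\mathcal F$ no longer controls $V$. We bound $V$ through a one-sided estimate for the time-integrated stress.

Take $\rho_*=\frac12\min\bar\rho$ and $\varepsilon=\mathcal J^{1/2}$. Since $\mathcal E\le C$ on $\mathcal A_K$, we may assume that $\varepsilon$ is small. Put $e(t)=\varepsilon+\|f(t)\|_2+\|g(t)\|_2$, so that $\int_0^Te\le C\varepsilon$.

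**Step 1: comparison at equal mass.** Express the exact solution in its mass coordinate, normalised to vanish at $(t,x)=(0,0)$. Let $X,R,U,\Sigma$ be its position, density, velocity and stress as functions of $(t,y)$, and let $Z=R^\alpha/\alpha$. These functions satisfy (4), together with $X_t=U$, $X_y=1/R$ and $\Sigma\le0$.

Let $\bar M=\int\rho_0$, $M(t)=\int\rho$ and $\lambda=\bar M/M$. Then $\lambda=1+O(\varepsilon)$ and $\lambda'=O(e)$. Define
$$y(t,x)=\lambda(t)\int_0^x\rho\,dx'-\int_0^t(\lambda\rho u)(s,0)\,ds .$$
Then $y(t,x+1)=y(t,x)+\bar M$, $y_x=\lambda\rho$, and
$$D_ty=\int_0^x(\lambda'\rho+\lambda f)\,dx'=O(e).$$

From now on $X,R,U,\Sigma,Z$ are evaluated at $(t,y(t,x))$. For each such function $H$,
$$D_tH=H_t+O(e),\qquad\partial_xH=\rho H_y+O(\varepsilon).\tag{11}$$
At $t=0$, the function $y$ differs from the exact mass coordinate by $O(\varepsilon)$. Therefore
$$\|x-X\|_\infty+\|\rho-R\|_2+\|u-U\|_2\le C\varepsilon\qquad\text{at }t=0.\tag{12}$$

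**Step 2: a potential for the momentum error.** Let $\omega=u-U-\ell(t)$, with $\ell$ chosen so that $\int\rho\omega\,dx=0$. By (3), (11) and $U_t=\Sigma_y$,
$$\partial_t\big(\rho(u-U)\big)+\partial_x\big(\rho u(u-U)\big)=\partial_x(\sigma-\Sigma)+g-fU+O(e).$$
Integrating in $x$ and using (12) gives $\ell'=O(e)$ and $\ell=O(\varepsilon)$. Consequently
$$\partial_t(\rho\omega)+\partial_x(\rho u\omega)=\partial_x(\sigma-\Sigma)+h,\qquad\|h(t)\|_1\le Ce(t).$$
The periodic function
$$\phi(t,x)=\int_0^x\rho\omega\,dx'+\int_0^t(\sigma-\Sigma-\rho u\omega)(s,0)\,ds$$
therefore satisfies
$$\phi_x=\rho\omega,\qquad D_t\phi=\sigma-\Sigma+O(e),\qquad\phi(0,\cdot)=O(\varepsilon).\tag{13}$$

Since $\rho>0$, we may use $(t,y)$ as coordinates. In these coordinates $\phi_y=\omega/\lambda$ is bounded, and $u_y=U_y+\lambda\phi_{yy}$. Thus (13) becomes
$$\phi_t=a\phi_{yy}+B+O(e),\qquad a=\lambda^2\rho^{1+\alpha},\quad B=\rho^{1+\alpha}U_y-\rho^\gamma-\Sigma .\tag{14}$$
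As $B$ is bounded, the maximum principle gives $|\phi|\le C$.

**Step 3: a lower bound for $\phi$.** Define
$$G(t)=\int\rho(\rho-R)^2dx,\qquad Y(t)=\int_0^tG,\qquad m(t)=\max_x\phi_- .$$
We claim that $B_-^2/a\le C(\rho-R)^2$. For $\rho\ge\rho_*$, this holds because $B$ vanishes at $\rho=R$. For $\rho<\rho_*$, the hypothesis $\Sigma\le0$ gives
$$B_-^2/a\le C\big(\rho^{1+\alpha}+\rho^{2\gamma-1-\alpha}\big)\le C,$$
while $|\rho-R|\ge\rho_*$. This is the only use of the sign of the stress. It follows that $\int B_-^2/a\,dy\le CG$.

Let $\psi$ be the periodic solution of $\psi_t=a\psi_{yy}+B_-$ with $\psi(0)=0$. It is classical, because $a$ is smooth and positive and $B_-$ is Lipschitz. Multiplying by $-\psi_{yy}$ gives
$$\int\psi_y(t)^2dy+\int_0^t\!\!\int a\psi_{yy}^2\,dy\,ds\le\int_0^t\!\!\int\frac{B_-^2}a\,dy\,ds\le CY(t).$$
Integrating the equation and using $a\le C$ and Cauchy–Schwarz, we also get $|\int\psi(t)\,dy|\le CY^{1/2}$. Hence $\|\psi(t)\|_\infty\le CY(t)^{1/2}$.

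By (14) and the comparison principle, $\phi+\psi+C\varepsilon+C\int_0^te\ge0$. Therefore
$$m^2\le C(\varepsilon^2+Y).\tag{15}$$

**Step 4: relating $\phi$ to the density.** Return to the variables $(t,x)$ and put $\Theta=z-Z+\phi$, which is bounded. By (3), $D_tz=\rho^{\alpha-1}f-\sigma-\rho^\gamma$. Combining this with (4), (11) and (13), the stresses cancel:
$$D_t\Theta=\rho^{\alpha-1}f-(\rho^\gamma-R^\gamma)+O(e).$$
For $A(t)=\int\rho\Theta^2dx$, identity (3) gives $A'\le C(e+A+G)$. Also $A(0)\le C\varepsilon^2$ by (12) and (13). Hence
$$A\le C(\varepsilon+Y).\tag{16}$$

**Step 5: the displacement identity.** Let $\xi=x-X$ and $\nu=1-\rho/R$. The function $\xi$ is periodic, with $D_t\xi=\omega+O(e)$ and $\xi_x=\nu+O(\varepsilon)$. In particular it is bounded. By (3) and (13),
$$\frac12\frac d{dt}\int\rho\xi^2=\int\xi\phi_x+O(e)=-\int\nu\phi+O(e).$$
Using (12), we obtain
$$\int_0^t\!\!\int\nu\phi\,dx\,ds\le C\varepsilon .\tag{17}$$

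Since $R$ is bounded away from zero, $\nu(Z-z)\ge c(\rho-R)^2$ for all $\rho\in(0,K]$. Writing $\phi=Z-z+\Theta$ gives
$$\nu\phi\ge c(\rho-R)^2-C\Theta^2 .$$
Where $\rho<\rho_*$ we have $\frac12\le\nu\le1$, so also $\nu\phi\ge-m$. On that set, average the two inequalities with weights $\rho/\rho_*$ and $1-\rho/\rho_*$. Elsewhere use the first inequality. This yields
$$\int\nu\phi\,dx\ge cG-CA-mV .\tag{18}$$

Periodicity of $\xi$ gives $\int\nu\,dx=O(\varepsilon)$. Since $\nu\ge\frac12$ where $\rho<\rho_*$,
$$V\le C\varepsilon+2\int_{\{\rho\ge\rho_*\}}|\nu|\,dx\le C(\varepsilon+G^{1/2}).\tag{19}$$

**Step 6: conclusion.** Insert (18) and (19) into (17), and apply Young's inequality to $mG^{1/2}$. With (15) and (16), this gives
$$Y(t)\le C\varepsilon+C\int_0^t(A+m^2)\le C\varepsilon+C\int_0^tY .$$
Thus $Y(T)\le C\varepsilon$, and (19) gives $\int_0^TV\le C\varepsilon^{1/2}$. By Lemma 3.1, $\mathcal E\le C\varepsilon^{1/2}=C\mathcal J^{1/4}$. ∎

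### A.3 Proof of Theorem 3.2(iii) and Remark 3.3

By continuity, there is a point $(t_0,x_0)$ with $0<t_0<T$ and $\bar\sigma(t_0,x_0)>0$. Let $\zeta(t)$ be the particle path of $\bar u$ through it. Choose $\tau,s_0>0$ such that $t_0+2\tau\le T$ and
$$\bar\sigma(t,\zeta(t))\ge s_0\qquad\text{for }t_0\le t\le t_0+2\tau .\tag{20}$$
Then fix $\beta\in(0,1)$ so small that
$$\big(\beta\bar\rho(t_0,x_0)\big)^\alpha/\alpha\le s_0\tau/2 .\tag{21}$$
Constants below are independent of $\delta$ unless written $C_\delta$. The bound $K$ is determined by the construction. We usually omit the index $\delta$.

**Step 1: cutting a notch.** Take $n\in C_c^\infty((-1,1);[0,1])$ with $n(0)=1$. For $|x-\zeta(t)|\le\frac12$, and periodically in $x$, define
$$\rho=\bar\rho\,\Big[1-(1-\beta)\frac t{t_0}\,n\Big(\frac{x-\zeta(t)}\delta\Big)\Big].$$
This lies in a fixed compact subset of $(0,\infty)$ on a time interval slightly longer than $[0,t_0]$. We choose the velocity so that the stress is almost unchanged:
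$$k=\frac{\bar\sigma+\rho^\gamma}{\rho^\alpha}-\bar u_x,\qquad\ell(t)=\int k\,dx,\qquad w=\int_{\zeta(t)}^x(k-\ell)\,dx',\qquad u=\bar u+w .$$
The pair is smooth and periodic, equals $(\rho_0,u_0)$ at $t=0$, and has stress $\sigma=\bar\sigma-\ell\rho^\alpha$.

Let $\mathbf 1$ be the indicator of the tube $|x-\zeta(t)|<\delta$, and let $\mathcal D=\partial_t+\dot\zeta\partial_x$. The function $k$ vanishes outside the tube, and $\mathcal D$ annihilates $(x-\zeta)/\delta$. Hence $k$ and $\mathcal Dk$ are $O(\mathbf 1)$. It follows that
$$\ell,\ \dot\ell,\ w,\ \mathcal Dw=O(\delta),\qquad w_x=O(\mathbf 1+\delta).$$

In the tube, $u-\dot\zeta=O(\delta)$ and $\rho_x=O(1/\delta)$. There,
$$f=\mathcal D\rho+(u-\dot\zeta)\rho_x+\rho u_x=O(1).$$
Outside the tube, $f=(\bar\rho w)_x=O(\delta)$. Similarly, $D_tw=\mathcal Dw+(u-\dot\zeta)w_x=O(\delta)$ everywhere, so (3) gives
$$g=fu+(\rho/\bar\rho-1)\bar\sigma_x+\ell\,\partial_x\rho^\alpha+O(\delta).$$
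We conclude that
$$|f|+|g|\le C(\mathbf 1+\delta).\tag{22}$$

At time $t_0$ we have $c\le\rho\le C$, $|u|+|u_x|\le C$, $|\rho_x|\le C/\delta$ and $\rho(t_0,x_0)=\beta\bar\rho(t_0,x_0)$. These data converge to $(\bar\rho,\bar u)(t_0)$ in $L^q\times W^{1,q}$ for every $q<\infty$.

**Step 2: continuation by an exact solution.** From time $t_0$ we solve $f=g=0$ with these data. We use [3, Proposition B.1 and Theorem 1.1(iii)], which state the following for $\gamma>1$ and $\alpha\ge0$. Periodic $H^j$ data, $j\ge4$, with positive density have a unique local $H^j$ solution. This solution continues past any finite time up to which its density stays bounded away from zero.

We work on the interval of existence within $[t_0,T]$. We use the mass coordinates (4), with $y(t_0,x_0)=0$ and period $M=\int\rho\,dx$. Note that $\int v\,dy=1$. The energy identity gives
$$\int\Big(\frac{u^2}2+\frac{\rho^{\gamma-1}}{\gamma-1}\Big)dy+\int_{t_0}^t\!\!\int\rho^{1+\alpha}u_y^2\,dy\,ds\le C .\tag{23}$$

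*Upper bound for the density.* Let $S(t,y)=\int_{t_0}^t\sigma(s,y)\,ds$. By (4),
$$S_y=u-u(t_0),\qquad z+S+\int_{t_0}^tp\,ds=z(t_0).\tag{24}$$
By (23), the oscillation of $S(t,\cdot)$ is bounded. Moreover,
$$\frac d{dt}\int vS\,dy=-\int u\big(u-u(t_0)\big)dy+\int\big(\rho^\alpha u_y-\rho^{\gamma-1}\big)dy .$$
Since $\alpha\le\gamma$,
$$|\rho^\alpha u_y|\le\rho^{1+\alpha}u_y^2+\rho^{\alpha-1}\le\rho^{1+\alpha}u_y^2+v+\rho^{\gamma-1}.$$
Hence $|\int vS\,dy|\le C$ by (23), and so $|S|\le C$. Now (24) gives $\rho\le K_1$ for a constant $K_1$.

*Bound for the velocity.* The function $b=v^{1+\alpha}\sigma=u_y-v\rho^{\gamma-\alpha}$ has the sign of $\sigma$, and
$$b_t=\sigma_{yy}-(1+\alpha-\gamma)\rho^{\gamma-\alpha}u_y .$$
Approximating the sign function by smooth increasing functions shows that $\int\operatorname{sgn}(\sigma)\sigma_{yy}\,dy\le0$. Since $\rho^{\gamma-\alpha}\le C$, for almost every $t$ we have
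$$\frac d{dt}\int|b|\,dy\le C\int|u_y|\,dy\le C\int|b|\,dy+C .$$
Thus $\int|u_y|\,dy\le C$. As $\int u\,dy$ is conserved, $|u|\le C$.

*Bound for the density gradient.* The Bresch–Desjardins effective velocity $W=u+z_y$ satisfies
$$W_t=-p_y=-\theta(W-u),\qquad\theta=\gamma\rho^{\gamma-\alpha}>0 .$$
Therefore $|W|\le\max(\|W(t_0)\|_\infty,\sup|u|)\le C/\delta$. It follows that $|\partial_x\rho^\alpha|=\alpha\rho|W-u|\le C/\delta$.

*Lower bound for the density.* We follow [2]. The pressure is a convex function of $z$ with derivative $\theta$. Hence $p_{yy}\ge\theta z_{yy}=\theta(W_y-v_t)$. Put $F(v)=\gamma\int_{1/K_1}^vs^{\alpha-\gamma}ds$, so that $0\le F(v)\le Cv$ and $F(v)_t=\theta v_t$. Then
$$\big(W_y-F(v)\big)_t\le-\theta W_y\le-\theta\big(W_y-F(v)\big),$$
and so $W_y\le C_\delta+Cv$. At a spatial maximum of $v$ we have $z_{yy}\ge0$, and therefore $v_t=W_y-z_{yy}\le C_\delta+Cv$. By Grönwall's inequality, $v\le C_\delta$.

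The solution thus exists and is smooth up to time $T$.

**Step 3: the solutions stay away from $(\bar\rho,\bar u)$.** Along the particle $y=0$, (24) and (21) give
$$S(t,0)\le z(t_0,0)\le s_0\tau/2\qquad\text{for all }t\ge t_0 .\tag{25}$$
Let $\bar S$ be the same quantity for $(\bar\rho,\bar u)$. By (20),
$$\bar S(t,0)\ge s_0\tau\qquad\text{for }t_0+\tau\le t\le t_0+2\tau.\tag{26}$$

To compare them, we express $S(t,0)$ through integrals of $\rho$ and $u$. Integration by parts gives
$$S(t,0)=\frac1M\int_0^MS\,dy-\int_0^M\Big(1-\frac yM\Big)S_y\,dy .$$
Insert (24) and return to the variable $x$. With $\{\cdot\}$ denoting the fractional part, we get
$$\begin{aligned}S(t,0)&=I(t_0)-I(t)-\frac1M\int_{t_0}^t\!\!\int\rho^{1+\gamma}dx\,ds,\\ I(t)&=\int\Big[\frac{\rho^{1+\alpha}}{\alpha M}+\Big(1-\Big\{\frac{y(t,x)}M\Big\}\Big)\rho u\Big]dx .\end{aligned}\tag{27}$$
The same formula holds for $(\bar\rho,\bar u)$, with its mass $\bar M$ and its mass coordinate $\bar y$ vanishing at $(t_0,x_0)$.

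Suppose that $(\rho_\delta,u_\delta)\to(\bar\rho,\bar u)$ in $L^2([t_0,T]\times\mathbb T)$ along some sequence $\delta\to0$. Pass to a subsequence converging almost everywhere. The functions $y_\delta$ vanish at $(t_0,x_0)$, and their gradients $(-\rho_\delta u_\delta,\rho_\delta)$ are bounded and converge to that of $\bar y$. By Arzelà–Ascoli, $y_\delta\to\bar y$ locally uniformly. Also $M_\delta\to\bar M$.

Since $\bar y(t,\cdot)$ is strictly increasing, the fractional parts converge for almost every $x$. Dominated convergence in (27), with Step 1 at time $t_0$, gives $S_\delta(t,0)\to\bar S(t,0)$ for almost every $t$. This contradicts (25) and (26). Hence the $L^2$ error on $[t_0,T]$ is bounded below for all small $\delta$.

**Step 4: smooth gluing.** Let $\mathbf v^-$ be the pair from Step 1 and $\mathbf v^+$ the pair from Step 2. For small $h>0$, both are smooth on $[t_0,t_0+h]$, and they agree at $t_0$. On this interval use
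$$\mathbf v^++\chi\big((t-t_0)/h\big)(\mathbf v^--\mathbf v^+),$$
where $\chi:[0,1]\to[0,1]$ is smooth, equal to $1$ near $0$ and to $0$ near $1$. Use $\mathbf v^-$ before this interval and $\mathbf v^+$ after it.

The resulting pair is smooth. As a convex combination, it lies in $\mathcal A_K$ for a fixed $K$. On the gluing interval, $\|\mathbf v^--\mathbf v^+\|_{C^2_x}\le C_\delta h$, so the residuals there are bounded by $C_\delta$ uniformly in $h$.

For $h$ small enough in terms of $\delta$, (22) gives $\mathcal J\le C\delta$, and the gradient bound and the lower bound for $\mathcal E$ persist. Choosing $h$ also in terms of a fixed $q<\infty$ gives the residual bound in Remark 3.3. The exact solutions in that remark are the pairs $\mathbf v^+$. ∎

### A.4 Proof of Theorem 3.5

Take $\rho_*=\frac12\min\bar\rho$. Suppose that $\rho\le\rho_*$ somewhere, and let $t_1$ be the first time at which this happens. The function $\rho^\alpha(t_1,\cdot)$ is $\Lambda$-Lipschitz, so $\rho(t_1,\cdot)\le\frac32\rho_*$ on an interval of length $c/\Lambda$. Hence $\mathcal N(t_1)\ge c/\Lambda$.

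If $t_1=0$, then $\mathcal N(t_1)\le\mathcal J$. If $t_1>0$, then $V=0$ on $[0,t_1]$, and (5) gives $\mathcal N(t_1)\le C\mathcal J$. Both cases contradict $\Lambda\mathcal J\le c_0$ when $c_0$ is small. Thus $V\equiv0$, and (5) proves the first statement. The second follows because $\mathcal E\le C$ on $\mathcal A_K$.

The pairs in Theorem 3.2(iii) satisfy $\Lambda\mathcal J\le C$, $\mathcal J\to0$ and $\mathcal E\ge c$. By the second statement, $\Lambda\to\infty$ along them. Hence $o(\Lambda)\mathcal J\to0$ while the error stays bounded below, which proves sharpness. ∎

### A.5 Proof of Theorem 3.6

Let $\varepsilon=\mathcal J^{1/2}\le1$.

**Step 1: the equations along the approximate flow.** Put $j=X_a$ and $h=\rho(t,X)j$. Whatever the sign of $\rho$, we have $j>0$, $\int j\,da=1$ and $(\log j)_t=u_x(t,X)$. The definitions of the residuals give
$$h_t=f(t,X)j,\qquad(hX_t)_t=\mu(\log j)_{ta}+g(t,X)j .$$
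For the exact solution, $\bar h=\rho_0$. By a change of variables, $\|h_t\|_{L^1_a}=\|f\|_{L^1_x}$, so $\|h-\rho_0\|_1\le C\varepsilon$.

Integrate the second equation in time and subtract the corresponding identity for the exact solution. The periodic function $\xi=X-\bar X$ satisfies $\xi(0)=0$ and
$$h\xi_t=\mu(\log j-\log\bar j)_a+k,\tag{28}$$
where
$$k=(\rho u)(0)-\rho_0u_0+\int_0^tg(s,X)j\,ds-(h-\rho_0)\bar X_t,\qquad\|k(t)\|_1\le C\varepsilon .$$

**Step 2: monotonicity.** The logarithmic mean is at most the arithmetic mean. With Cauchy–Schwarz and $\int(j+\bar j)\,da=2$, this gives
$$\int(\log j-\log\bar j)(j-\bar j)\,da\ge2\int\frac{(j-\bar j)^2}{j+\bar j}\,da\ge\|\xi_a\|_1^2 .$$
Set $A=\sup_t\|\xi\|_2$ and $B^2=\int_0^T\|\xi_a\|_1^2dt$. Multiply (28) by $\xi$ and integrate in $a$ and $t$, using $h\xi\xi_t=\frac12(h\xi^2)_t-\frac12h_t\xi^2$. In the term at the final time, replace $h$ by $\rho_0\ge c$, at a cost of $C\varepsilon\|\xi\|_\infty^2$. Since $\|\xi\|_\infty\le\|\xi\|_2+\|\xi_a\|_1$, we find
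$$A^2+B^2\le C\varepsilon\sup_t\|\xi\|_\infty^2+C\varepsilon(A+B).\tag{29}$$

**Step 3: a one-sided Lipschitz bound.** We have $\xi_a\ge-\bar j\ge-C$. Suppose that $|\xi(t,a_0)|=m$. Then $|\xi|\ge m/2$ on an interval of length $\min(1,cm)$. This interval lies to the right of $a_0$ if $\xi(t,a_0)>0$, and to the left otherwise. Therefore
$$\|\xi\|_\infty^2\le C(A^2+A^{4/3}).$$
Young's inequality gives $C\varepsilon A^{4/3}\le A^2/4+C'\varepsilon^3$. For small $\varepsilon$, (29) now implies $A+B\le C\varepsilon$, which is the estimate for the flow.

Finally, changing variables by $X$ and using $\rho_0=\bar\rho(t,\bar X)\bar j$,
$$\|\rho-\bar\rho\|_{L^1_x}=\int|h-\bar\rho(t,X)j|\,da\le\|h-\rho_0\|_1+C\|\xi_a\|_1+C\|\xi\|_\infty .$$
Squaring and integrating in time completes the proof. ∎

### A.6 Proof of Corollary 4.1

By (1) and Markov's inequality, with probability at least $1-\eta$ some pair in $\mathcal V_N$ has squared $C^2$ distance at most $C/(N\eta)$ from the solution. When $N\eta$ is large, this pair lies in $\mathcal A_K$, its density is at least $\frac12\min\bar\rho$, and $\Lambda\le C$.

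The residuals are smooth functions of the pair and its derivatives up to order two, so this pair has $\mathcal J\le C/(N\eta)$. The objective value of every near-minimiser is therefore at most $C/(N\eta)$. Theorems 3.5, 3.2(i) and 3.6 give statements 1 and 2.

Now let $\sigma^*>0$, and let $\mathbf v^n$ be the pair from Theorem 3.2(iii) with $\delta=1/n$. The spaces $\mathcal V_N$ increase with $N$. By (1), almost surely $\operatorname{dist}_{C^2}(\mathbf v^n,\mathcal V_N)\to0$ as $N\to\infty$, for every $n$. After increasing $K$, all smooth pairs in a $C^2$ neighbourhood of $\mathbf v^n$ lie in $\mathcal A_K$, and $\mathcal J$ and $\mathcal E$ are continuous there. A diagonal choice gives the required sequence. ∎

### A.7 Proof of Corollary 4.2

Condition (6) says that $\bar\sigma(0,\cdot)\le0$. If it fails, Theorem 3.2(iii) applies.

For the converse we use the maximum principle of [3]. Differentiating the stress in (4) gives
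$$\bar\sigma_t=\bar\rho^{1+\alpha}\bar\sigma_{yy}-\bar\rho^{-\alpha}(\bar\sigma+\bar\rho^\gamma)\big[(1+\alpha)\bar\sigma+(1+\alpha-\gamma)\bar\rho^\gamma\big].$$
When $\gamma\le1+\alpha$, this implies $\bar\sigma_t\le\bar\rho^{1+\alpha}\bar\sigma_{yy}+b\bar\sigma$ for a bounded function $b$. Hence both $\bar\sigma\le0$ and $\bar\sigma<0$ propagate from the initial time. Parts (i) and (ii) of Theorem 3.2 complete the proof. ∎
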